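# Copying the Best Constant: A Short Proof of the Single Occurrence Rule for Lifted MAP Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The single occurrence rule of Mittal, Goyal, Gogate and Singla shrinks the domain of certain logical variables in a Markov logic network (MLN) to one constant while preserving a MAP solution. Its original proof splits the MLN into overlapping reweighted sub-theories and assembles their optima. In this paper, we replace that construction by one improvement step: in any assignment, find the constant that earns the most weight and let every other constant copy it. This gives the rule in its full generality, with no auxiliary lemma. Domain independence and the tautology at extremes rule follow in a few lines each. The same copying step, combined with the inequality of arithmetic and geometric means, also gives a short proof of the extreme solution theorem of Sharma et al. for marginal MAP.

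## 1 Introduction

Markov logic [7] describes a large probabilistic model by a few weighted first-order formulas. Lifted inference tries to answer queries without building the ground model. For MAP queries, one can often show in advance that many ground atoms take the same value in some optimal assignment, and then keep only one of them.

Several lines of work use this observation. Apsel and Brafman [1] detect such uniform assignments in parfactor models and reduce the model accordingly. Sarkhel et al. [8] treat non-shared MLNs. Mittal et al. [5] give the *single occurrence rule* (their Theorem 4.1), which is our subject, and derive from it a second rule for removing formulas. The first rule was later adapted to a constraint language [6]. Sharma et al. [9] obtain it again as a special case of a rule for marginal MAP.

We give a simpler proof of the single occurrence rule. The theorems below are due to [5] and [9], and our contribution is the argument. Its idea is borrowed from extremal graph theory, where Zykov [10] and Erdős [3] prove Turán's theorem by making vertices copy a vertex of larger degree. The final step, merging identical groundings, is the uniform assignment reduction of [1].

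## 2 Background

We work in the setting of [5]. An MLN $M$ is a finite set of pairs $(f_i,w_i)$. Each $w_i$ is a real number, and each $f_i$ is a Boolean combination of function-free atoms. Every logical variable has a finite non-empty domain. A *grounding* of $f_i$ substitutes a constant for each of its variables and carries the weight $w_i$.

An *assignment* $\mathbf x$ gives a truth value $\mathbf x(A)$ to each ground atom $A$. Let $W_M(\mathbf x)$ be the total weight of the groundings it satisfies. The probability of $\mathbf x$ is proportional to $\exp W_M(\mathbf x)$, so a *MAP assignment* is a maximizer of $W_M$.

## 3 Basic Framework

### 3.1 Motivation

Consider the following theory about students, teachers and courses:

$$w_1:\quad Takes(S,C)\wedge Teaches(T,C)\Rightarrow Knows(S,T)$$
$$w_2:\quad Teaches(U,D)\wedge Teaches(V,D)\Rightarrow Colleague(U,V)$$

No grounding involves two students. In any assignment, each student therefore earns a score of their own, namely the weight of the satisfied groundings that involve them. Suppose every student copies the $Takes$ and $Knows$ values of the top scorer. Then every student earns the top score, and the second formula is unaffected. So we may assume that all students are alike, and one student can stand for all of them. The general proof is the same.

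### 3.2 Notation and Preliminaries

As in [5], distinct formulas use distinct variables, and $M$ is in *normal form* [4]. This means that formulas contain no constants, and variables occupying the same argument position of a predicate have the same domain. Sharing a position generates an equivalence relation on the variables. We write $\bar X$ for one of its classes, $\Delta$ for the domain of that class, and $r=|\Delta|$.

An *$\bar X$-position* is an argument position occupied somewhere in $M$ by a variable of $\bar X$. By the definition of the classes, no other variable ever occupies it. For a ground atom $A$ and $b\in\Delta$, let $A[b]$ be $A$ with $b$ written in all its $\bar X$-positions. For a grounding $g$, define $g[b]$ by doing this to each atom.

**Definition 3.1.** *An assignment $\mathbf x$ is* uniform *in $\bar X$ if $\mathbf x(A)=\mathbf x(A[a])$ for all $A$ and all $a\in\Delta$. For any $\mathbf x$, the assignment obtained by* copying $b$ *is $\mathbf x^b(A)=\mathbf x(A[b])$.*

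Thus $\mathbf x^b$ satisfies $g$ exactly when $\mathbf x$ satisfies $g[b]$. Also, $\mathbf x^b$ is uniform, because $A[a][b]=A[b]$.

## 4 Exploiting the Best Constant

**Definition 4.1** ([5])**.** *A class is* single occurrence *if no formula contains two distinct variables from it. A predicate is single occurrence if the classes of all its arguments are. An MLN is single occurrence if all its classes are.*

In Section 3.1, the classes $\{S\}$ and $\{C,D\}$ are single occurrence, and $\{T,U,V\}$ is not. One variable may be repeated within a formula, or even within an atom.

### 4.1 First Rule for Lifting MAP

**Theorem 4.1** (Single occurrence rule [5, Theorem 4.1])**.** *Let $\bar X$ be a single occurrence class of $M$, and fix $a_1\in\Delta$. Form $M'$ by shrinking the domain of $\bar X$ to $\{a_1\}$ and multiplying by $r$ the weight of each formula that contains a variable of $\bar X$. For an assignment $\mathbf y$ of $M'$, put $\hat{\mathbf y}(A)=\mathbf y(A[a_1])$. If $\mathbf y$ is any MAP assignment of $M'$, then $\hat{\mathbf y}$ is a MAP assignment of $M$, of the same weight.*

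*Proof.* A grounding substitutes at most one constant for variables of $\bar X$. Call that constant its *owner*. Given an assignment $\mathbf x$, let $s_a(\mathbf x)$ be the weight of the satisfied groundings owned by $a$, and let $c(\mathbf x)$ be the weight of the satisfied groundings with no owner. Choose $b$ with $s_b(\mathbf x)$ largest.

The map $g\mapsto g[b]$ fixes the groundings with no owner. For each formula, it carries the groundings owned by $a$ bijectively onto those owned by $b$. Hence $c(\mathbf x^b)=c(\mathbf x)$ and $s_a(\mathbf x^b)=s_b(\mathbf x)$ for every $a$, which gives

$$W_M(\mathbf x)\;=\;c(\mathbf x)+\sum_{a\in\Delta}s_a(\mathbf x)\;\le\;c(\mathbf x)+r\,s_b(\mathbf x)\;=\;W_M(\mathbf x^b).\tag{1}$$

It therefore suffices to maximize $W_M$ over the uniform assignments, and these are exactly the assignments $\hat{\mathbf y}$. Under $\hat{\mathbf y}$, the $r$ groundings of $f_i$ that differ only in their owner have the same truth value, so they count as one grounding of weight $rw_i$. That is, $W_M(\hat{\mathbf y})=W_{M'}(\mathbf y)$ for every $\mathbf y$. $\square$

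Dividing all weights of $M'$ by $r$ leaves its MAP assignments unchanged and gives exactly the reduced theory of [5]. The map $\mathbf y\mapsto\hat{\mathbf y}$ is also the way a solution is read off there. The proof places no condition on the other classes or on the signs of the weights.

### 4.2 Domain Independent Lifted MAP

The reduction changes neither the formulas nor the classes, so it can be applied to each single occurrence class in turn. We call the result the *fully reduced* theory.

**Corollary 4.1** ([5, Theorem 4.3])**.** *For a single occurrence MLN, a MAP assignment, described by one truth value per predicate, can be found in a number of arithmetic operations that does not depend on the domain sizes.*

*Proof.* The fully reduced theory has one ground atom per predicate and one grounding per formula. The weight of $f_i$ in it is $w_i$ times the product of the domain sizes of its variables. Solve this theory by enumeration and apply Theorem 4.1. $\square$

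## 5 Exploiting Uniform Solutions

For completeness, we first deduce the second rule of [5], along the same lines as that paper. We then apply copying to marginal MAP.

### 5.1 Extreme Assignments

**Definition 5.1** ([5])**.** *A predicate is* at extreme *in an assignment if all its ground atoms have one common value. A formula is a* tautology at extremes *if all its groundings hold whenever all its predicates are at extreme.*

Transitivity of a binary predicate is an example of a tautology at extremes.

**Corollary 5.1** ([5, Theorem 5.1])**.** *Every single occurrence predicate is at extreme in any MAP assignment recovered from the fully reduced theory.*

*Proof.* Such a predicate has only one ground atom in that theory, and recovery copies its value to all the others. $\square$

### 5.2 Second Rule for Lifting MAP

We state the rule in the general form given as Theorem 5.3$^{\mathrm g}$ in the supplement of [5]. Non-negativity of the weights, a standing assumption there, is needed only for the removed formulas.

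**Theorem 5.1.** *Let $T$ be a set of formulas of $M$ that are tautologies at extremes and have non-negative weights. Let $N$ be the rest of $M$. Suppose that each predicate of $T$ is either single occurrence in $N$ or absent from $N$. Take a MAP assignment of $N$ given by Corollary 5.1, and set all atoms of the absent predicates to false. The result is a MAP assignment of $M$.*

*Proof.* We have $W_M=W_N+W_T$. The assignment maximizes $W_N$ by its choice. It puts every predicate of $T$ at extreme, so it satisfies every grounding of $T$ and maximizes $W_T$ too. $\square$

### 5.3 Copying for Marginal MAP

Divide the predicates into MAX and SUM predicates, and write $\mathbf q$ and $\mathbf z$ for assignments to their respective atoms. Marginal MAP asks for a maximizer of $V(\mathbf q)=\sum_{\mathbf z}\exp W_M(\mathbf q,\mathbf z)$. The best constant may now vary from one term of the sum to another, so we compare $\mathbf q$ with the average of all its copies.

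**Theorem 5.2** ([9, Theorem 1])**.** *If $\bar X$ is single occurrence, then $V$ has a maximizer that is uniform in $\bar X$.*

*Proof.* A SUM atom with two different constants in its $\bar X$-positions occurs in no grounding. Dropping such atoms only divides $V$ by a constant. Split the rest of $\mathbf z$ into blocks: $\mathbf z_0$ for the atoms with no $\bar X$-position, and $\mathbf z_a$ for those with $a$ in their $\bar X$-positions.

Fix $\mathbf q$, and let $c$ and $s_a$ be as in the proof of Theorem 4.1. Then $c$ depends only on $\mathbf z_0$, and $s_a$ only on $\mathbf z_0$ and $\mathbf z_a$. Put $h_a(\mathbf z_0)=\sum_{\mathbf z_a}e^{s_a}$.

Replacing $\mathbf q$ by $\mathbf q^b$ leaves $c$ unchanged and turns every $h_a$ into $h_b$. Indeed, $A\mapsto A[b]$ matches the atoms of block $a$ with those of block $b$, and $s_a(\mathbf q^b,\mathbf z_0,\mathbf z_a)=s_b(\mathbf q,\mathbf z_0,\mathbf z_b)$ when $\mathbf z_a$ and $\mathbf z_b$ correspond under this matching. By the inequality of arithmetic and geometric means,

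$$V(\mathbf q)=\sum_{\mathbf z_0}e^{c}\prod_{a\in\Delta}h_a\;\le\;\sum_{\mathbf z_0}e^{c}\,\frac1r\sum_{b\in\Delta}h_b^{\,r}\;=\;\frac1r\sum_{b\in\Delta}V(\mathbf q^b).$$

So one of the uniform assignments $\mathbf q^b$ is at least as good as $\mathbf q$. $\square$

## 6 Comparison with Earlier Proofs

All the arguments below, like ours, rest on the fact that no grounding involves two constants of the class. They differ in how much is built on top of it.

**1) Splitting into sub-theories.** Mittal et al. [5] construct $r$ sub-theories and share among them the weight of each formula that has no variable of the class. They show that these sub-theories add up to $M$ (their Lemma 4.1 and Corollary 4.1) and transport optima between them (their Lemma 4.2). They then assemble the optima, check agreement on the shared atoms, and conclude by contradiction.

Our proof modifies one given assignment and never touches the shared atoms. It has no weights to share out, no sub-problems to optimize and no agreement to check. The only optimization fact in (1) is that a sum of $r$ numbers is at most $r$ times the largest.

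**2) Counting and convexity.** Sharma et al. [9] prove Theorem 5.2 through four problem transformations and six lemmas, ending with a convexity argument and an induction. Two more lemmas give their domain reduction, of which Theorem 4.1 is a special case. Their proof addresses a harder problem, but Section 5.3 shows that copying shortens its central step too. We keep their summation over the blocks $\mathbf z_a$, and one inequality replaces the counting variables and the induction.

**3) Grounding and fusion.** Apsel and Brafman [1] are closest to us in outline: they also establish a uniform optimum first and merge groundings afterwards. For the first step (their Proposition 1), they outline a proof that partially grounds, aligns and fuses the parfactors until one table without overlapping variables remains. Their statement concerns the output of that procedure, which depends on the fusions chosen. For a single occurrence class, (1) gives the uniform optimum directly in the original model.

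Outside lifted inference, composing an assignment with a map on the variables is also the mechanism behind cores of valued constraint satisfaction instances [2]. We use no result from that theory.

## 7 Conclusion and Future Work

We have proved the single occurrence rule by showing that copying the best constant never lowers the weight of an assignment. The second rule of [5] follows, and copying also gives the extreme solution theorem for marginal MAP.

Some hypothesis on the class is necessary. For the formula $P(X)\wedge\neg P(Y)$ with positive weight and $r\ge2$, every uniform assignment has weight zero and every other assignment does better. It would be useful to find easily checked conditions on the weights under which copying remains safe for classes that are not single occurrence.
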